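# Sharp Limits on Learning in Modular Adaptive Safety-Critical Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much parameter estimation can reduce the safety violation of the modular adaptive safety filter of Cohen and Belta. For damping parameter $\varepsilon$, linear barrier rate $a$, and parameter error $\delta$, the known bound is $\varepsilon\delta^2/(4a)$. We show that this bound cannot be lowered, at any adaptation gain $\gamma$, for the history-stack estimators proposed with the filter. Once a single regression on the barrier function is appended to the data, however, least squares on exact data keeps the violation at or below
$$\frac34\min\Big\{\frac{\varepsilon\delta^2}{a},\ \Big(\frac{\varepsilon^2\delta^6}{a\gamma}\Big)^{1/4},\ \Big(\frac{p\,\varepsilon\delta^4}{\gamma}\Big)^{1/3}\Big\},$$
where $p$ is the number of parameters. This guarantee needs neither excitation nor known parameter bounds, and it is sharp within a factor of 12 for all values of the five quantities. Gradient descent on that regression alone can instead approach the original bound as $\gamma$ grows. Finally, suppose the barrier value is read with noise of $\mathcal L_2$ norm $\sigma$ while its Lie derivatives are exact. Among all estimators that amplify the initial error by at most a constant on exact data, the least worst-case violation is $(\frac34+o(1))(\varepsilon\delta^2\sigma^2)^{1/3}$ as $\sigma\to0$.

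## I. Introduction

An adaptive controller must act before it has finished learning, so its transient behavior depends on both the feedback and the estimator. When the two are analyzed through a common Lyapunov function, one typically obtains transient bounds that improve with the adaptation gain [1], [2]. Modular designs [1, Ch. 5–6] treat the estimation error as a disturbance and dominate it with nonlinear damping. This permits many estimators, but a bound based only on the largest estimation error cannot tell them apart.

The same distinction arises with control barrier functions (CBFs). Lyapunov-based adaptive CBFs [3]–[5] need a margin of $\delta^2/(2\gamma)$, where $\delta$ is the initial parameter error and $\gamma$ the adaptation gain. They prescribe the update law, which can move even an exact estimate. Least squares is used in [6], [7] to shrink a known uncertainty set. Cohen and Belta [8] dispense with both the prescribed law and the known set by working with input-to-state safety (ISSf) [9]. With damping parameter $\varepsilon$ and linear barrier rate $a$, their filter permits a violation of $\varepsilon\delta^2/(4a)$.

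That guarantee is the same whether or not the estimator learns anything. The simulations in [8] suggest that better estimation can substitute for stronger damping, and the relation between convergence and safety is left open there. Later modular designs handle unmatched parameters [10] and uncertain input gains [11], but do not resolve this question. The bound in [11] uses only the largest estimation error. The bound in [10, Thm. 1] increases with $\gamma$, a conservatism noted in [10, Rem. 6].

We answer the question for the filter of [8] through three contributions. First, we append one scalar regression to recursive least squares (RLS). On exact data the violation then vanishes as $\gamma^{-1/3}$ for a fixed number of parameters, and as $\gamma^{-1/4}$ uniformly in that number. Its growth in $\delta$ falls from $\delta^2$ to $\delta^{4/3}$ and $\delta^{3/2}$, respectively. Parameter convergence is not needed. Second, we prove that these bounds are sharp up to an absolute constant. We also find the asymptotically exact minimax violation under finite-energy noise in the barrier value, over all estimators with bounded error amplification. Third, we give two examples in which the original bound is approached: one uses the data of [8], and the other applies gradient descent (GD) to the added regression alone. Our lower bounds use constraints of relative degree one and concern this filter, rather than arbitrary controllers.

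Sec. II recalls the filter and its estimators. Sec. III proves the upper bound and Sec. IV the lower bounds. Sec. V gives the two examples, and Sec. VI concludes.

## II. Preliminaries and Problem Formulation

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\mathbf e_i$ for the coordinate vectors, $\preceq$ for the semidefinite order, and $L_fh=\nabla h\,f$ for a Lie derivative. Trajectories are locally absolutely continuous, and differential relations hold almost everywhere. Statements about a trajectory apply on its interval of existence.

### A. The modular safety filter

Consider
$$\dot x=f(x)+F(x)\theta+g(x)u,\tag{1}$$
with locally Lipschitz $f,F,g$ and unknown $\theta\in\mathbb R^p$. An estimate $\hat\theta$ has error $\tilde\theta=\theta-\hat\theta$. As in [8], neither $u$ nor $\theta$ appears before the $r$-th derivative of the constraint function $h$. For smooth extended class $\mathcal K_\infty$ functions $\alpha_i$, define
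$$\psi_0=h,\qquad \psi_i=\dot\psi_{i-1}+\alpha_i(\psi_{i-1})\quad(1\le i<r),$$
and let $\mathcal C$ be the set where all these functions are nonnegative. We assume they are continuously differentiable and abbreviate
$$\psi=\psi_{r-1},\qquad \phi=(L_F\psi)^\top,\qquad b=L_f\psi+L_g\psi\,u,$$
so that $\dot\psi=b+\phi^\top\theta$.

Fix $a,\varepsilon>0$. The filter of [8], with $\alpha_r(s)=as$, selects the input closest to a nominal input $k(x,\hat\theta)$ subject to
$$b+\phi^\top\hat\theta\ge-a\psi+\|\phi\|^2/\varepsilon.\tag{2}$$
The nominal input comes from an exponential input-to-state stable control Lyapunov function (eISS-CLF). This is a function $V$, bounded above and below by positive multiples of $\|x\|^2$, for which some $c_3>0$ makes
$$L_fV+L_FV\hat\theta+L_gV\,u\le-c_3V-\|L_FV\|^2/\varepsilon\tag{3}$$
strictly feasible for all $x\ne0$ and all $\hat\theta$.

For a fixed time $t$, write $w(s)=e^{-a(t-s)}$ and
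$$A(t)=\int_0^tw\|\phi\|^2ds,\qquad D(t)=\int_0^tw\,\phi^\top\tilde\theta\,ds.$$
Integrating (2) gives
$$\psi(t)\ge e^{-at}\psi(0)+A(t)/\varepsilon+D(t),\tag{4}$$
with equality if (2) is an equality on $[0,t]$.

**Definition 1.** The *violation* of a trajectory starting in $\mathcal C$ is $\sup_t\max\{-\psi(t),0\}$.

A violation of at most $v$ implies $h\ge\alpha_1^{-1}\circ\cdots\circ\alpha_{r-1}^{-1}(-v)$, by successive comparison as in [8, Thm. 2]. That theorem gives $v=\varepsilon\delta^2/(4a)$ whenever $\|\tilde\theta(t)\|\le\delta$ for all $t$.

### B. Parameter estimators

The estimators use a regression $Y=W\theta+\eta$, where $W(t)$ and the data error $\eta(t)$ are measurable and locally bounded. The data are *exact* if $\eta=0$. In [8], following [12], $W$ is a history stack of *windows* $\int_{t_j-\Delta t}^{t_j}F(x(s))ds$ recorded during the run. The update law is
$$\dot{\hat\theta}=\Gamma W^\top(Y-W\hat\theta),\qquad\Gamma(0)=\gamma I.\tag{5}$$
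GD keeps $\Gamma$ constant, whereas RLS uses
$$\dot\Gamma=\beta(t)\Gamma-\Gamma W^\top W\Gamma,\qquad0\le\beta(t)\le\bar\beta.\tag{6}$$
This covers the three RLS laws of [8], provided the cap on $\|\Gamma\|$ in the variable forgetting law is at least $\gamma$. For GD we set $\bar\beta=0$. On exact data all these laws satisfy $\|\tilde\theta(t)\|\le\|\tilde\theta(0)\|$. This is immediate for GD and follows from (10) below for RLS.

**Problem 1.** Given $\|\tilde\theta(0)\|\le\delta$, determine how far estimation can reduce the worst-case violation over all systems (1) controlled subject to (2).

## III. Safety Under Least Squares

In this section we supply the estimator with a regression on $\psi$ itself. Define
$$\dot\Phi=-a\Phi+\phi,\qquad\dot\zeta=a(\psi-\zeta)+b,\qquad y=\psi-\zeta,\tag{7}$$
with $\Phi(0)=0$ and $\zeta(0)=\psi(0)$. Then $\dot y=-ay+\phi^\top\theta$, and hence $y=\Phi^\top\theta$. We call this the *barrier row*. It requires no derivative measurements.

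The filter (7) is a standard swapping filter [1, Ch. 6]. Estimation from a scalar certificate goes back to Pomet and Praly [13], and [10] uses barrier-based swapping with a gradient law. The energy identity (10) is also standard. The new step is the following bound on $D$ by powers of $A$ smaller than the power $1/2$ that bounded errors provide.

**Lemma 1.** *Consider (5)–(6), where $W$ always contains the row $\Phi^\top$ and its other rows are arbitrary. Set*
$$\mu(t)=\gamma e^{\int_0^t\beta},\qquad P=\Gamma/\mu,\qquad B(t)=\int_0^tw^3\|P\Phi\|^2ds.$$
*Suppose that, for all $t$,*
$$\|\tilde\theta(0)\|^2+\int_0^t\mu\|\eta\|^2ds\le\delta^2.\tag{8}$$
*Then $\|\tilde\theta(t)\|\le\delta$, $\int_0^t\|P\Phi\|^2ds\le p/\gamma$, and*
$$D^4\le4\delta^4AB,\qquad|D|^3\le\frac{2\delta^3A}{\sqrt{a\gamma}}.\tag{9}$$

*Proof.* Let $R=W\tilde\theta+\eta$. Equations (5)–(6) become
$$\dot P=-\mu PW^\top WP,\qquad P(0)=I,\qquad\dot{\tilde\theta}=-\mu PW^\top R.$$
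Thus $P^{-1}=I+\int_0^t\mu W^\top W\,ds$ and $0\prec P\preceq I$. The derivative of $\tilde\theta^\top P^{-1}\tilde\theta$ is $\mu(\|\eta\|^2-\|R\|^2)$, so
$$\tilde\theta(t)^\top P(t)^{-1}\tilde\theta(t)+\int_0^t\mu\|R\|^2ds=\|\tilde\theta(0)\|^2+\int_0^t\mu\|\eta\|^2ds.\tag{10}$$
Together with (8), this gives $\|\tilde\theta\|\le\delta$. Since $\mu W^\top W\succeq\gamma\Phi\Phi^\top$, we also have $-\operatorname{tr}\dot P\ge\gamma\|P\Phi\|^2$. Integration proves the second claim.

Now fix $t$ and let $\Psi=w\Phi$, so that $\dot\Psi=w\phi$ and $\Psi(0)=0$. Integration by parts yields
$$D=\Psi(t)^\top\tilde\theta(t)+\int_0^t\mu(WP\Psi)^\top R\,ds.$$
By Cauchy–Schwarz, (8), and (10), we obtain $D^2\le\delta^2J$, where
$$J=\Psi(t)^\top P(t)\Psi(t)+\int_0^t\mu\|WP\Psi\|^2ds.\tag{11}$$
The derivative of $\Psi^\top P\Psi$ is $2w\phi^\top P\Psi-\mu\|WP\Psi\|^2$. Consequently,
$$J=2\int_0^tw^2\phi^\top P\Phi\,ds\le2\sqrt{AB},$$
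which proves the first inequality in (9).

For the second, put $\kappa=\Phi^\top P\Phi\ge\|P\Phi\|^2$. Keeping only the barrier row in (11) gives $J\ge\gamma\int_0^tw^2\kappa^2ds$. Therefore
$$B\le\Big(\int_0^tw^4ds\Big)^{1/2}\Big(\int_0^tw^2\kappa^2ds\Big)^{1/2}\le\sqrt{\frac{J}{4a\gamma}}.$$
Substituting into $J^2\le4AB$ gives $J^{3/2}\le2A/\sqrt{a\gamma}$, and $|D|^3\le\delta^3J^{3/2}$ completes the proof. ∎

The damping term in (4) can now absorb most of $D$. Define
$$M_1=\frac{\varepsilon\delta^2}{a},\qquad M_2=\Big(\frac{\varepsilon^2\delta^6}{a\gamma}\Big)^{1/4},\qquad M_3=\Big(\frac{p\,\varepsilon\delta^4}{\gamma}\Big)^{1/3},$$
and let $M=\min\{M_1,M_2,M_3\}$.

**Theorem 1.** *Let the conditions of Lemma 1 hold, where on exact data (8) reads $\|\tilde\theta(0)\|\le\delta$. Every trajectory of (1) satisfying (2) obeys*
$$\psi(t)\ge e^{-at}\psi(0)-\min\Big\{\tfrac14M_1,\ \big(\tfrac23\big)^{3/2}M_2,\ \tfrac34M_3\Big\}.\tag{12}$$
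*In particular, trajectories starting in $\mathcal C$ have violation at most $\frac34M$. If a trajectory exists for all $t\ge0$, then $\liminf_{t\to\infty}\psi(t)\ge0$.*

*Proof.* From $\|\tilde\theta\|\le\delta$ and (9),
$$D^2\le\frac{2A}{\varepsilon}\cdot\frac{M_1}{2},\qquad|D|^3\le\frac{3A}{\varepsilon}\cdot\frac23M_2^2,\qquad D^4\le\frac{4A}{\varepsilon}\cdot\varepsilon\delta^4B.$$
The arithmetic–geometric mean inequality, with two, three, and four factors respectively, gives
$$|D|-\frac A\varepsilon\le\min\Big\{\tfrac14M_1,\ \big(\tfrac23\big)^{3/2}M_2,\ \tfrac34\big(\varepsilon\delta^4B\big)^{1/3}\Big\}.$$
Now (12) follows from (4) and $B\le p/\gamma$. Moreover, $B$ is the convolution of the integrable function $\|P\Phi\|^2$ with $e^{-3at}$. Hence $B(t)\to0$, which proves the last claim. ∎

**Remark 1.** Because the other rows are arbitrary, one estimate can serve a history stack and several barriers, with one row for each barrier. It can also serve the eISS-CLF, since (3) is (2) with $\psi=-V$ and $a=c_3$. With that row included and exact data, every forward complete trajectory satisfying (3) converges to the origin, without the parameter convergence assumed in [8, Thm. 1].

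**Remark 2.** The violation bound $\frac34M_3$ holds for any continuously differentiable extended class $\mathcal K_\infty$ function $\alpha_r$. Replace $a$ in (2) and (7) by $a(t)=\alpha_r(\psi)/\psi\ge0$, extended continuously at $\psi=0$, and take $w(s)=\exp(-\int_s^ta)$. The proof of that bound uses only $\dot w=aw$, $w(t)=1$, and $0<w\le1$.

## IV. Lower Bounds

We now ask whether these estimates can be improved. The next lemma realizes any smooth regressor in a system to which the whole design of [8] applies.

**Lemma 2.** *Let $T,H>0$ and let $\phi_*:[0,T]\to\mathbb R^p$ be smooth. There are a smooth planar system with matched parameters, an eISS-CLF with a nominal input satisfying (3), a constraint with $r=1$, and an initial state with $\psi(0)=0$ such that, under the filter:*

1. *$\phi(x(t))=\phi_*(t)$ on $[0,T]$;*
2. *(2) is an equality at every $t\le T$ at which $\psi(t)\ge-H$.*

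*Proof.* Let $L=(H+2)e^{aT}$. Choose a smooth $\varphi$, compactly supported in $(0,\infty)$, with $\varphi(Le^{-at})=\phi_*(t)$ on $[0,T]$. Take
$$\dot x_1=-ax_1,\qquad\dot x_2=u+\varphi(x_1)^\top\theta,\qquad h=1+x_2-x_1,\tag{13}$$
with $x(0)=(L,L-1)$. The first property follows, and (2) is always strictly feasible because $L_gh=1$. For $V=\frac12\|x\|^2$ and $c_3=a$, the input
$$k=-\varphi^\top\hat\theta-\big(2a+\|\varphi\|^2/\varepsilon\big)x_2$$
satisfies (3), strictly for $x\ne0$. Constraint (2) reads
$$u+\varphi^\top\hat\theta\ge-a(1+x_2)+\|\varphi\|^2/\varepsilon.$$
If $t\le T$ and $h\ge-H$, then $x_2\ge1$. In that case $k$ is at most the smallest feasible input, so the filter returns that input. ∎

### A. Estimators with a given gain

**Theorem 2.** *Let $a,\varepsilon,\gamma,\delta>0$ and $p\ge1$, and let the data be exact. In each case below, some system (13) and some initial error of norm $\delta$ produce at least the stated violation under the filter.*

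1. *For RLS with $\beta=0$ and $W=\Phi^\top$, the violation is at least $M/16$.*
2. *For GD or any RLS law (6), suppose $W$ has at most $N$ blocks, each the barrier row or a past window, selected by any rule. Then the violation is at least*
$$\frac1{13}\min\Big\{\frac{\varepsilon\delta^2}{\max\{a,\bar\beta\}},\ \Big(\frac{\varepsilon\delta^4}{N\gamma}\Big)^{1/3}\Big\}.$$

*Proof.* We apply Lemma 2 with $H=M_1$. Since $\|\tilde\theta\|\le\delta$, we have $\psi\ge-M_1/4$, so (4) is an equality. It suffices to choose $\phi_*$ and $T$ so that $-A(T)/\varepsilon-D(T)$ is large. We use $\int_0^Tw\,ds\ge(1-e^{-1})T$, valid for $aT\le1$.

*Case 1.* Put $t_*=(\gamma\varepsilon^2\delta^2)^{-1/3}$ and $\Lambda=1/(at_*)$. Then
$$M=\varepsilon\delta^2t_*\min\{\Lambda,\Lambda^{1/4},p^{1/3}\}.$$
If $\Lambda\le1$, set $q=1$ and $\tau=1/a$. Otherwise set $q=\lfloor\min\{\Lambda^{3/4},p\}\rfloor$ and $\tau=q^{1/3}t_*$. In both cases,
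$$aq\tau\le1,\qquad\tau^3\le qt_*^3,\qquad\varepsilon\delta^2\tau\ge2^{-1/3}M.$$

We expose $q$ parameters one after another. Let $T=q\tau$, $c=\varepsilon\delta/(4\sqrt q)$, and
$$\tilde\theta(0)=\frac\delta{\sqrt q}\sum_{i=1}^q\mathbf e_i,\qquad\phi_*=-c\,\mathbf e_i\ \text{ on }\ I_i=[(i-1)\tau,i\tau).$$
The vector $z=P\Phi$ satisfies
$$\dot z=P\phi_*-(a+\gamma\kappa)z,\qquad\dot{\tilde\theta}=-\gamma zR.$$
Before $I_i$ we have $\Phi_i=0$ and $P\mathbf e_i=\mathbf e_i$, so $z_i=0$ and $\tilde\theta_i=\delta/\sqrt q$. On $I_i$, the bounds $\|P\|\le1$ and $\kappa\ge0$ give $|z_i(t)|\le c(t-(i-1)\tau)$. Therefore
$$d_i:=\sup_{I_i}\Big|\tilde\theta_i-\frac\delta{\sqrt q}\Big|\le\gamma c\sqrt{\frac{\tau^3}3}\Big(\int_{I_i}R^2ds\Big)^{1/2}.$$
By (10), $\gamma\int_0^TR^2ds\le\delta^2$. Also $\gamma c^2\tau^3\le1/16$, so Cauchy–Schwarz yields $\sum_id_i\le\delta\sqrt{q/48}$. It follows that
$$\begin{aligned}
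-\frac{A(T)}\varepsilon-D(T)&\ge\frac{3c\delta}{4\sqrt q}(1-e^{-1})T-c\tau\sum_id_i\\
&\ge\frac{\varepsilon\delta^2\tau}4\Big[\frac34(1-e^{-1})-\frac1{\sqrt{48}}\Big]>0.082\,\varepsilon\delta^2\tau>\frac M{16}.
\end{aligned}$$
Finally, $\tilde\theta(t)=(I+\gamma\int_0^t\Phi\Phi^\top ds)^{-1}\tilde\theta(0)$, so the left side depends continuously on $\phi_*\in\mathcal L_2[0,T]$. A smooth approximation of $\phi_*$ preserves the strict inequality.

*Case 2.* Let $d=\hat\theta-\hat\theta(0)$, so that $\dot d=\Gamma W^\top(W\tilde\theta(0)-Wd)$. Every law under consideration has $\frac d{dt}\Gamma^{-1}\preceq W^\top W$ and $\Gamma\preceq\gamma e^{\bar\beta t}I$. Thus
$$\frac d{dt}\big(d^\top\Gamma^{-1}d\big)\le2(Wd)^\top W\tilde\theta(0)-\|Wd\|^2\le\|W\tilde\theta(0)\|^2,$$
and
$$\|d(t)\|^2\le\gamma e^{\bar\beta t}\int_0^t\|W\tilde\theta(0)\|^2ds.\tag{14}$$
Choose $\tilde\theta(0)=\delta\mathbf e_1$, $\phi_*=-c\,\mathbf e_1$ with $c=\varepsilon\delta/4$, and
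$$T=\min\big\{1/\max\{a,\bar\beta\},\ (N\gamma\varepsilon^2\delta^2)^{-1/3}\big\}.$$
Each block available at time $t\le T$ has norm at most $ct$. Hence (14) gives $\|d\|^2\le e\delta^2/48<\delta^2/16$, and so $\tilde\theta_1\ge3\delta/4$ on $[0,T]$. We conclude that
$$-A(T)/\varepsilon-D(T)\ge\tfrac12c\delta(1-e^{-1})T>\varepsilon\delta^2T/13.\qquad∎$$

Case 1 shows that the guarantee $\frac34M$ is sharp within a factor of 12 in all three regimes. Case 2 shows that neither bounded forgetting nor a stack of fixed size improves the rate $\gamma^{-1/3}$ or the growth $\delta^{4/3}$.

### B. Arbitrary estimators under noise

On exact data, Theorem 1 makes the violation arbitrarily small as $\gamma\to\infty$. Noise imposes a limit that does not depend on the update law.

Suppose the filter and estimator read $\psi+\nu$ in place of $\psi$, where $\nu$ is continuous, $\nu(0)=0$, and $\int\nu^2dt\le\sigma^2$. The input and the values of $L_f\psi$, $L_F\psi$, and $L_g\psi$ remain exact.

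**Definition 2.** An *admissible estimator* is a causal rule mapping these readings and an initial guess $\hat\theta(0)$ to an estimate, such that for some constant $C$ we have $\|\tilde\theta(t)\|\le C\|\tilde\theta(0)\|$ for every system and input whenever $\nu=0$.

This is the boundedness property supplied by [8, Lem. 1], with $C=\sqrt{\eta_2/\eta_1}$ in the notation used there. For each admissible estimator, take the supremum of the violation over all systems with $p$ parameters, all initial errors of norm at most $\delta$, all such noises, and all trajectories from $\mathcal C$ satisfying the noisy form of (2). Let $v^*$ be the infimum of this quantity over admissible estimators.

**Theorem 3.** *In this noise model, for every $p\ge1$ and all $a,\varepsilon,\delta,\sigma>0$,*
$$\tfrac34(\varepsilon\delta^2\sigma^2)^{1/3}\le v^*\le\tfrac34(\varepsilon\delta^2\sigma^2)^{1/3}+\sigma\sqrt{a/2}.$$

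*Proof.* Write $S=(\varepsilon\delta^2\sigma^2)^{1/3}$.

*Lower bound.* We use a two-point indistinguishability argument. Put $\lambda=S^2/(2\sigma^2)$ and, on $[0,T]$,
$$\nu(t)=S\big(e^{\lambda(t-T)}-e^{-\lambda T}\big),\qquad\phi_*=-\dot\nu\,\mathbf e_1/\delta.$$
Then $\int_0^T\nu^2dt\le\sigma^2$ and $A(T)/\varepsilon\le S^2\lambda/(2\varepsilon\delta^2)=S/4$.

Let $(x^0,u^0)$ be the noise-free filtered trajectory of (13) with $\theta=\hat\theta\equiv\hat\theta(0)$. By (4) it is safe, so Lemma 2 gives $h(x^0(T))=A(T)/\varepsilon$.

If instead $\theta=\hat\theta(0)+\delta\mathbf e_1$, the input $u^0$ produces $x=x^0-(0,\nu)$. With noise $\nu$ on $x_2$, and hence on $h$, every reading agrees with the first experiment. An admissible estimator must therefore keep its initial guess, and the filter applies $u^0$. The violation is at least $S(1-e^{-\lambda T})-S/4$. Letting $T\to\infty$ proves the lower bound.

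*Upper bound.* Define $\dot{\bar\nu}=a(\nu-\bar\nu)$ with $\bar\nu(0)=0$. Noise subtracts $\bar\nu(t)$ from the right side of (4), and Cauchy–Schwarz gives $|\bar\nu|\le\sigma\sqrt{a/2}$. The noisy form of (7) yields $y=\Phi^\top\theta+\eta$ with $\eta=\nu-\bar\nu$. Since $2\int_0^t\eta\bar\nu\,ds=\bar\nu(t)^2/a\ge0$, we have $\int_0^t\eta^2ds\le\sigma^2$. It remains to bound $U=-A/\varepsilon-D$.

For $K\ge1$, consider the estimator
$$\rho(t)^2=\min_{\vartheta\in\mathbb R^p}\Big\{\|\vartheta\|^2+\int_0^t\big(y-\Phi^\top(\hat\theta(0)+\vartheta)\big)^2ds\Big\},$$
$$\hat\theta(t)=\hat\theta(0)-\frac{K\rho(t)\,\phi}{\max\{\|\phi\|,1/K\}}.$$
The function $\rho\ge0$ is continuous and nondecreasing, with $\rho(0)=0$. On exact data $\rho\le\|\tilde\theta(0)\|$, so the estimator is admissible with $C=1+K$.

First suppose $K\rho(t)\le\delta$, and let $\vartheta$ be the minimizer at time $t$. Then $\|\vartheta\|\le\delta/K$, and $G=\Phi^\top(\tilde\theta(0)-\vartheta)$ has $\mathcal L_2[0,t]$ norm at most $\sigma+\delta/K$. Differentiating $(wG)^2$ gives
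$$G(t)^2=2\int_0^tw^2G\,\phi^\top(\tilde\theta(0)-\vartheta)\,ds\le Q_K\sqrt A,$$
where $Q_K=2(\sigma+\delta/K)(\delta+\delta/K)$. Moreover, $\|\Phi(t)\|\le\sqrt{A/a}$, and $\phi^\top\tilde\theta\ge\phi^\top\tilde\theta(0)$ implies $D\ge G(t)+\Phi(t)^\top\vartheta$. Hence
$$U(t)\le U_K:=\sup_{s\ge0}\Big\{\sqrt{Q_K}\,s^{1/4}+\frac\delta K\sqrt{\frac sa}-\frac s\varepsilon\Big\}.$$

Once $K\rho\ge\delta$, we have $\phi^\top\tilde\theta\ge0$ if $\|\phi\|\ge1/K$, and $\phi^\top\tilde\theta\ge-\delta/K$ otherwise. From then on $\dot U\le-aU+\delta/K$. Thus $U\le\max\{U_K,\delta/(aK)\}$ at all times.

The supremum defining $U_K$ can be restricted to a bounded interval independent of $K$. Therefore
$$\lim_{K\to\infty}U_K=\sup_{s\ge0}\big\{(4\delta^2\sigma^2s)^{1/4}-s/\varepsilon\big\}=\tfrac34S.\qquad∎$$

**Remark 3.** The estimator in this proof is deliberately pessimistic and need not converge. Ordinary RLS loses a factor of at most $(4p)^{1/3}$ in the leading term. Indeed, with $\beta=0$, $W=\Phi^\top$, and $\gamma=\delta^2/\sigma^2$, condition (8) holds with $2\delta^2$ in place of $\delta^2$. The proof of Theorem 1 then bounds the violation by $\frac34(4p\,\varepsilon\delta^2\sigma^2)^{1/3}+\sigma\sqrt{a/2}$.

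## V. Examples

Theorem 1 uses both the barrier row and least squares. The following examples show that neither can simply be dropped. In both, the data are exact, $c=\varepsilon\delta/2$, and $H=M_1$, so that $\psi\ge-M_1/4>-H$.

**Example 1 (history stacks without the barrier row).** Let $p=1$ and $\tilde\theta(0)=\delta$, and take $L$ and $\varphi$ from Lemma 2 with $\phi_*\equiv-c$. Choose a smooth $\chi:\mathbb R^2\to\mathbb R$ that takes values in $[0,1]$ on the unit disk and equals $\|\xi\|$ outside it. Writing $\xi^\perp=(-\xi_2,\xi_1)$, consider
$$\dot x_1=-ax_1,\qquad\dot\xi=\omega\xi^\perp+u+\varphi(x_1)\nabla\chi(\xi)^\top\theta,\qquad h=1+\chi(\xi)-x_1,$$
with $x_1(0)=L$, $\|\xi(0)\|=L-1$, and
$$k=-\varphi\nabla\chi^\top\hat\theta-\big(2a+\varphi^2\|\nabla\chi\|^2/\varepsilon\big)\xi.$$
As before, (3) holds for $V=\frac12\|x\|^2$ and $c_3=a$. Constraint (2) is strictly feasible, since where $\nabla\chi=0$ its slack is $a(1+\chi)>0$.

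On $[0,T]$, the bound $h>-H$ forces $\|\xi\|>1$. There the nominal input and the filter's correction are radial. Hence $\|\xi\|$ evolves as $x_2$ does in (13), while the angle of $\xi$ advances at rate $\omega$. The nonzero part of $F$ is the rotating vector $-c\,\xi/\|\xi\|$.

If $\omega=2\pi/\Delta t$, every window recorded in $[0,T]$ vanishes. The estimate then stays constant under all four laws of [8], for every gain and stack selection rule, and
$$h(T)=-\frac{\varepsilon\delta^2}{4a}\big(1-e^{-aT}\big).$$
Since $T$ is arbitrary, the bound of [8] is exactly the worst case for those estimators.

Resonance is not essential. Windows of any length have norm at most $2c/\omega$, so (14) gives the same limit as $\omega\to\infty$ for fixed $N,\gamma,\bar\beta$, and $T$.

**Example 2 (faster gradient descent can be less safe).** Let $p=2$ and $W=\Phi^\top$, and identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm j$. In Lemma 2 take
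$$\varrho(t)=\frac c\omega(1-e^{-at}),\qquad\phi_*=\Big(\frac{ac}\omega+\mathrm j\omega\varrho\Big)e^{\mathrm j\omega t},\qquad\tilde\theta(0)=-\mathrm j\delta.$$
Then $\Phi=\varrho e^{\mathrm j\omega t}$. Without adaptation, $D=\Phi^\top\tilde\theta(0)$, so the violation on $[0,T]$ is at most $\varepsilon\delta^2/(2\omega)$.

Under GD, write $\tilde\theta=(\vartheta_1+\mathrm j\vartheta_2)e^{\mathrm j\omega t}$. Equation (5) gives
$$\dot\vartheta_2=-\omega\vartheta_1,\qquad\frac d{dt}\|\tilde\theta\|^2=-2\gamma\varrho^2\vartheta_1^2.$$
Thus $|\vartheta_1|\le\delta$ and $\int_0^T\varrho^2\vartheta_1^2dt\le\delta^2/(2\gamma)$. Since $\varrho>0$ for $t>0$, it follows that $\vartheta_1\to0$ in $\mathcal L_1[0,T]$ as $\gamma\to\infty$. Consequently $\vartheta_2\to-\delta$ uniformly, and
$$D(T)\to-\frac{c\delta}a\big(1-(1+aT)e^{-aT}\big).$$
Using $A(T)\le c^2(1+a^2/\omega^2)/a$ and equality in (4), we obtain
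$$\lim_{\gamma\to\infty}\big(-h(T)\big)\ge\frac{\varepsilon\delta^2}{4a}\Big(1-\frac{a^2}{\omega^2}-2(1+aT)e^{-aT}\Big).$$

Fix $\omega$ and $T$ large. On $[0,T]$, this system is nearly safe without learning, yet high-gain GD drives it to nearly the full violation allowed by [8]. On the same data, the violation under RLS tends to zero by Theorem 1. GD keeps its error nearly orthogonal to $\Phi$, and here that aligns the error with $-\phi$, the most harmful direction.

## VI. Conclusion

We quantified how much learning can improve the modular adaptive safety filter. With the original history-stack data, its worst-case guarantee is exact. With one barrier row and least squares, it improves to a three-regime bound that is sharp up to an absolute constant and needs no parameter convergence. Under finite-energy noise in the barrier value, we identified the leading term of the best violation attainable by admissible estimators.

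The upper bounds hold at every relative degree, whereas the lower bounds use relative degree one. The sharp bound on $h$ itself at higher relative degree remains open, as does the effect of noise in the regressor.
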